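# Biconvex continuation can outperform exact global minimization of the $\ell_2-\ell_0$ problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact reformulations of the $\ell_2-\ell_0$ problem are designed to preserve its global minimizers, and continuation is regarded as a cheap way to approach them. We show that continuation can be right when the global minimizers are wrong. The $M\times N$ matrix and the noise are Gaussian, the signal is $k$-sparse with $\log^3N\le k\le N^{1-c_0}$, the ratio $M/k$ tends to $\delta>1$, and no sign constraint is imposed. For amplitudes that follow a continuous profile on a logarithmic scale, we find the sharp condition under which exact minimization identifies almost all of the support. We also find the sharp condition for arbitrary estimators, which is weaker. We then prove that the biconvex algorithm of Bechensteen, Blanc-Féraud and Aubert returns the exact support when the profile decreases fast enough. Here it is run without proximal terms and with a large fixed number of alternations per penalty value. For certain profiles arbitrarily close to the limit of all estimators, it succeeds after $O(\log N)$ convex problems, while every best subset of fewer than $M$ columns contains an arbitrarily small fraction of the support.

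## 1 Introduction

Many inverse problems ask for a vector with few nonzero entries. We observe
$$d=A\bar x+\eta,$$
where $A\in\mathbb R^{M\times N}$, $M<N$, the signal $\bar x$ has a support $S$ of size $k$, and $\eta$ is noise. Two standard estimators solve the penalized and the constrained problem:
$$\min_x\ \tfrac12\|Ax-d\|^2+\lambda\|x\|_0,\tag{P}$$
$$\min_x\ \tfrac12\|Ax-d\|^2\quad\text{s.t. }\|x\|_0\le K.\tag{C}$$
Building on Yuan and Ghanem [2] (see also [3]), Bechensteen, Blanc-Féraud and Aubert [1] replace (P) by the biconvex function
$$G_\rho(x,u)=\tfrac12\|Ax-d\|^2+\lambda\|u\|_1+\rho\,(\|x\|_1-\langle x,u\rangle),\qquad u\in[-1,1]^N.$$
Working with an added constraint $x\ge0$, they show that this reformulation is exact for $\rho>\|A\|\|d\|$. Their algorithm alternates between $x$ and $u$ while doubling $\rho$. They leave open whether it reaches a good solution.

That question has two parts: what the algorithm finds, and whether the global minimizer is the right target. Three lines of work are relevant.

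**Global minimization.** Mixed-integer methods [4] compute the global minimizer, and exact penalties [5] preserve it. Conditions for it to find $S$ are given in [6, 7]. Sharp transitions are known for binary signals with known amplitudes [8, 9], and limits for general estimators are studied in [10, 11]. Shrinkage can outperform best subset selection when the noise is strong, while best subset selection does well in comparisons with weak noise [12, 13]. The failure that we prove occurs with weak noise, and the better solution involves no shrinkage.

**Relaxations and continuation.** Under restricted eigenvalue or isometry conditions, local methods for nonconvex penalties find the least squares solution on $S$ [14–17]. For Gaussian matrices these conditions require $M\gtrsim k\log(N/k)$. In this theory the local solution is typically shown to match the global one, or its performance [14]. For small $\rho$, the algorithm of [1] is close to iterative support detection with a geometric threshold. Wang and Yin [18] observed that this method works well on fast-decaying signals, without proving a recovery guarantee.

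**Unequal amplitudes.** Decaying amplitudes allow entries to be decoded one after another, as in sparse regression codes [19]. Fletcher, Rangan and Goyal [20] use this idea to come within a constant factor of the number of measurements needed by (C), with a decoder that knows the order of the potential amplitudes. Message passing with a known amplitude distribution is analyzed in [21] for spatially coupled matrices and in [22] for $M\asymp k\log(N/k)$.

**Contribution.** Throughout, $A$ has independent $\mathcal N(0,1/M)$ entries, $\eta\sim\mathcal N(0,\sigma^2I)$ is independent of $A$ with $\sigma>0$, and $\bar x$ is deterministic. We impose no sign constraint. For fixed $c_0>0$ and $\delta>1$ we assume
$$N\to\infty,\qquad \log^3N\le k\le N^{1-c_0},\qquad M/k\to\delta,$$
and we put $L=\log(N/k)$.

A *profile* is a continuous nonincreasing function $f:[0,1]\to(0,\infty)$. The signal has profile $f$ if its $j$th largest magnitude satisfies
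$$\bar x_{(j)}=(1+o(1))\,\sigma\,(N/k)^{f(j/k)}\qquad\text{uniformly in }j\le k.$$
An estimator *recovers* $f$ if, for every such sequence of signals, its $k$ largest nonzero entries cover a fraction of $S$ that tends to $1$ in probability. Define
$$\Delta(s)=(\delta-1)f(s)-(1-s),\qquad \Delta^*(s)=\Delta(s)+\int_s^1\big(f(s)-f(t)\big)\,dt.$$
Sections 2 and 3 prove the following.

| Method | Recovers $f$ if | Fails if |
|---|---|---|
| Exact minimization of (C) | $\min\Delta>0$, with $K=k$ | $\min\Delta<0$, for all $K<M$ |
| Best possible estimator | $\min\Delta^*>0$ | $\min\Delta^*<0$ |
| Algorithm 1, tuned as in Theorem 3 | $f\in C^1$ and $(\Delta^*)'<0$ | not studied |

The integral in $\Delta^*$ measures what is lost by counting entries without regard to their size. Section 4 deduces the main result, Theorem 4. For suitable profiles, and on the same data, the algorithm returns exactly $S$ while every best subset of size $K<M$ misses almost all of it.

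**Notations.**

- $\|\cdot\|$ is the Euclidean or the spectral norm.
- $h_\Omega$ is $h$ with the entries outside $\Omega$ set to zero. $A_\Omega$ is the matrix of the columns $a_i$, $i\in\Omega$.
- $\bar u=\operatorname{sign}(\bar x)$, and $x^\circ$ is the least squares solution supported on $S$.
- "W.h.p." means with probability tending to $1$.
- Constants $c,C>0$ and those in $O(\cdot)$ may depend on the fixed parameters, but not on $N$.

## 2 Exact minimization

### 2.1 The global minimizers

For $0\le j\le k$, put
$$V_j=\tfrac12\log\Big(1+\frac1{M\sigma^2}\sum_{i>j}\bar x_{(i)}^2\Big),\qquad \Phi_K(j)=jL+(M-K)V_j.$$
The next theorem needs no assumption on the amplitudes.

**Theorem 1 (Constrained form).** *Fix $\varepsilon>0$. W.h.p., for every $K<M$ and every global minimizer $\hat x$ of (C), the overlap $j=|S\cap\operatorname{supp}\hat x|$ satisfies*
$$\Phi_K(j)\le\min_{0\le i\le\min(k,K)}\Phi_K(i)+\varepsilon kL.$$

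The proof rests on two lemmas, which bound the residual from below and from above. Write
$$R(\Omega)=\log\frac{\operatorname{dist}(d,\operatorname{range}A_\Omega)}{\sigma\sqrt M}.$$
If $\chi_r$ is the norm of a standard Gaussian vector in $\mathbb R^r$, bounding the density by its maximum gives
$$\mathbb P(\chi_r\le t\sqrt M)\le t^r\,\frac{(M/2)^{r/2}}{\Gamma(r/2+1)}\le t^re^{M/2}.\tag{1}$$

**Lemma 1.** *W.h.p., every $\Omega$ with $|\Omega|=K<M$ and $|\Omega\cap S|=j$ satisfies*
$$(M-K)R(\Omega)\ge\Phi_K(j)-KL-3M.$$

*Proof.* The vector $A\bar x_{S\setminus\Omega}+\eta$ is independent of $A_\Omega$. Its entries are i.i.d. centered Gaussians of variance at least $\sigma^2e^{2V_j}$. Hence $R(\Omega)\ge V_j+\log(\chi_r/\sqrt M)$ with $r=M-K$. For given $(K,j)$ there are at most $2^k\binom N{K-j}\le2^ke^{(K-j)L+k}$ sets. Apply (1) with $t^r=e^{-(K-j)L-3M}$ and take a union bound. ∎

The second lemma shows how well unrelated columns can fit a vector. Gamarnik and Zadik [8] use a second moment argument for this purpose with binary coefficients. Here the coefficients are continuous, which produces the denominator $m-l$.

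**Lemma 2.** *Fix $\varepsilon\in(0,1/2)$. Let $\varepsilon k\le l<m\le M$, and let $v\in\mathbb R^m$ be a unit vector. With probability $1-O(k/N)$, some $l$ columns of an $m\times(N-k)$ standard Gaussian matrix span a space at distance $O(\zeta)$ from $v$, where*
$$\zeta=\exp\Big(-\frac{(1-\varepsilon)\,lL}{m-l}\Big).$$

*Proof.* By rotation, take $v=e_1$. Let $g$ be the first row and $\Gamma$ the matrix of the other $m'=m-1$ rows. Call a unit vector $z$ a *solution* if $\|\Gamma z\|\le\zeta\sqrt{m'}$. This event has a probability $p\ge(c\zeta)^{m'}$ that does not depend on $z$.

For unit vectors with inner product $\gamma$, let $p^2Q(\gamma)$ be the probability that both are solutions. For $|\gamma|<1$,
$$Q(\gamma)=(1-\gamma^2)^{-m'/2}\,\mathbb E\exp\frac{2\gamma\langle y,y'\rangle-\gamma^2(\|y\|^2+\|y'\|^2)}{2(1-\gamma^2)},$$
where $y,y'$ are independent standard Gaussians conditioned to have norm at most $\zeta\sqrt{m'}$. The exponent is at most $m'$, and $Q\le1/p$. Rotation invariance also gives $\mathbb Ee^{s\langle y,y'\rangle}\le e^{s^2m'/2}$. Therefore
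$$Q(\gamma)\le e^{O(k)}\max\big(\zeta,\sqrt{1-\gamma^2}\big)^{-m'},\qquad Q(\gamma)\le e^{Ck\gamma^2}\ \text{ if }|\gamma|\le\tfrac12.\tag{2}$$

Take $l$ disjoint blocks of $N_0=\lfloor(N-k)/l\rfloor=e^{L+O(1)}$ columns. In each block choose a uniform position and a coefficient uniform on $[-2,-1]\cup[1,2]$. Normalize the resulting vector to obtain $z$. Let $z'$ be an independent copy, $\gamma=\langle z,z'\rangle$, and $J$ the number of common positions. Then $\mathbb EJ=l/N_0$ and $\mathbb P(J\ge j)\le2^lN_0^{-j}$. We split $\mathbb EQ(\gamma)$ into three parts, using a small constant $c_1\le1/8$.

- Suppose $J\le c_1l$. Given the positions and magnitudes, $\gamma$ is a sum of $J$ independent signs with weights at most $4/l$. So $|\gamma|\le1/2$, and the sub-Gaussian bound gives $\mathbb E[e^{Ck\gamma^2}\mid J]\le(1-32CkJ/l^2)^{-1/2}=1+O(J/l)$. This part is at most $1+O(k/N)$.
- Suppose $c_1l<J\le(1-\varepsilon/2)l$. Then $1-\gamma^2\ge(l-J)/(4l)\ge\varepsilon/8$. This part is at most $e^{O(k)-c_1lL}$.
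- Suppose $J>(1-\varepsilon/2)l$, and condition on the positions and on $z'$. If $1-\gamma^2\le t^2$, the unnormalized coefficients of $z$ lie in a cylinder of length $4\sqrt l$ and radius $2t\sqrt l$. This has probability at most $e^{O(k)}t^{l-1}$. Summing (2) over dyadic $t\ge\zeta$ bounds the conditional mean of $Q$ by $e^{O(k)}\zeta^{-(m-l)}$. This part is at most $e^{O(k)-\varepsilon lL/2}$.

The last two parts sum to at most $e^{-4k}$ for large $N$. By the inequalities of Chebyshev and Markov, with probability $1-O(k/N)$ over $\Gamma$, the solutions have mass at least $p/2$ and the pairs of solutions with $\gamma>1/2$ have mass at most $e^{-3k}p^2$.

On this event, draw $\lfloor e^k\rfloor$ independent solutions. With positive probability their pairwise distances are all at least $1$, so such a family exists. It is independent of $g$. By Sudakov's minoration and Gaussian concentration, one member has $\langle g,z\rangle\ge c\sqrt k$, except with probability $e^{-ck}=O(k/N)$. The image of $z/\langle g,z\rangle$ is then within $O(\zeta)$ of $e_1$. ∎

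*Proof of Theorem 1.* Let $R_K=\min_{|\Omega|\le K}R(\Omega)$ and $r=M-K$. Let $S_i$ index the $i$ largest entries of $\bar x$. W.h.p. $\|A\bar x_{S\setminus S_i}+\eta\|\le2\sigma\sqrt Me^{V_i}$ for all $i$. Thus $R_K\le V_i+\log2$ whenever $i\le\min(k,K)$.

Suppose $K-i\ge\varepsilon k$. Project onto the orthogonal complement of $\operatorname{range}A_{S_i}$ and apply Lemma 2 to the columns outside $S$, with $m=M-i$ and $l=K-i$. With probability $1-O(k/N)$,
$$R_K\le V_i-(1-\varepsilon)(K-i)L/r+O(1).\tag{3}$$
So w.h.p. (3) holds for the $O(\log k)$ such pairs in which $i$ is $k$ or a multiple of $\lceil\varepsilon k\rceil$, and $r$ is the integer part of a power of $1+\varepsilon$.

Now take any pair $(i,K)$. If $K-i\le4\varepsilon M$, use the first bound. Otherwise round $i$ and $r$ up to the grid, and use (3) with the monotonicity of $R_K$ and $V_i$. In both cases, for large $N$,
$$rR_K\le\Phi_K(i)-KL+C_\delta\,\varepsilon kL,$$
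where $C_\delta$ depends only on $\delta$.

Almost surely a minimizer of (C) has exactly $K$ nonzero entries, because its residual is nonzero and $A$ has full row rank. Compare with Lemma 1 and rename $\varepsilon$. ∎

**Corollary 1.** *Let $\bar x$ have profile $f$. If $\min\Delta>0$, then (C) with $K=k$ recovers $f$. If $\min\Delta<0$, there is $c>0$ such that w.h.p. every global minimizer of (C), for every $K<M$, misses at least $ck$ indices of $S$.*

*Proof.* By continuity of $f$, for each fixed $\varepsilon>0$,
$$V_j=Lf(j/k)+o(L)\qquad\text{uniformly in }j\le(1-\varepsilon)k.\tag{4}$$
In this range $\Phi_k(j)=kL(1+\Delta(j/k)+o(1))$, whereas $\Phi_k(k)=kL$. This proves the first claim.

Suppose $\Delta(s)<0$, so that $s<1$. The case $K\le(1-c)k$ is trivial. For larger $K$, Theorem 1 with $i=\lfloor sk\rfloor$ gives $j/k\le1+\Delta(s)+cf(s)+o(1)$. This is below $1-c$ when $c$ is small. ∎

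### 2.2 The limit for all estimators

The best condition is attained by an inexact relaxation, the Log-Sum penalty [23]:
$$\min_x\ \Lambda(x):=\sum_i\log(1+\mu|x_i|)\quad\text{s.t. }\|Ax-d\|\le2\sigma\sqrt M,\qquad \mu=\frac{LN}{k\sigma}.\tag{5}$$

**Theorem 2 (Arbitrary estimators).**

1. *If $\min\Delta^*<0$, no estimator recovers $f$, even one that knows $f$, $k$ and $\sigma$.*
2. *If $\min\Delta^*>0$, any global minimizer of (5) recovers $f$.*

The first part uses an entropy argument in the spirit of [10]. The second uses a description length count, as in [24].

*Proof.* Take $\sigma=1$, and note that $\Delta^*(s)=(\delta-s)f(s)-\int_s^1(1+f)$.

*Part 1.* Let $b_i=e^{Lf(i/k)}$. Take $k$ disjoint blocks of $\lfloor N/k\rfloor$ indices. In block $i$ choose a uniform position $I_i$ and an amplitude uniform on $[b_i,(1+1/L)b_i]$, all independently. These signals have profile $f$. Choose $s$ with $\Delta^*(s)<0$, so that $s<1$, and let $j=\lceil sk\rceil$. Write $\mathsf h$ for differential entropy.

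Apply Gram–Schmidt to $a_{I_1},\dots,a_{I_j}$, and complete the basis using only these columns. The $i$th coordinate of $d$ in this basis has second moment $O(b_{\min(i,j)}^2)$. Hence
$$\mathsf h(d\mid A,I_{\le j})\le\sum_{i\le j}\log b_i+(M-j)\log b_j+O(k).$$
Given $A$ and all positions, the component of $d$ orthogonal to $\operatorname{range}A_S$ is independent standard noise. The other component has at least the entropy of $A\bar x$ in that space. The Gram–Schmidt lengths of the columns of $A_S$ have laws $\chi_{M-i+1}/\sqrt M$, so their logarithms have bounded means. Hence
$$\mathsf h(d\mid A,I)\ge\sum_{i\le k}\log b_i-O(k\log L).$$
Subtracting, the information that $(A,d,I_{\le j})$ carries about $I_{>j}$ is at most $kL(1-s+\Delta^*(s)+o(1))$.

Let $\hat S$ be an estimated set of size at most $k$, with $k_i$ elements in block $i$. Put $p_i=\mathbb P(I_i\in\hat S)$. The entropy of $I_i$ given $\hat S$ is at most $\log2+\mathbb E\log(1+k_i)+(1-p_i)L$. So the same information is at least $L\sum_{i>j}p_i-O(k)$. On average, at least $(|\Delta^*(s)|-o(1))k$ indices are missed. For each $N$, some fixed signal does at least as badly as the average.

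*Part 2.* W.h.p. $\bar x$ is feasible. Let $\hat x$ be a minimizer, and round its entries toward zero to obtain $y\in\mathbb Z^N$. Then $\Lambda(y)\le\Lambda(\hat x)\le\Lambda(\bar x)=O(kL)$. Since $\min(1,|t|)\le\log(1+\mu|t|)/L$, we have $\|\hat x-y\|^2\le\|\hat x-y\|_1=O(k)$. Inequality (16) of the Appendix gives
$$\|A(y-\bar x)\|=O(\sqrt{kL}).\tag{6}$$

Fix $\varepsilon\in(0,f(1))$, and let $D=e^{tL}$ with $t\ge\varepsilon$. Consider the integer vectors with $\Lambda(y)\le\Lambda(\bar x)$ and $D\le\|y-\bar x\|/\sqrt M\le2D$. Their number is at most $e^{4M}\prod_iZ_i$, where
$$Z_i=\sum_{z\in\mathbb Z}\Big(\frac{1+\mu|\bar x_i|}{1+\mu|z|}\Big)^{1+1/L}e^{-(z-\bar x_i)^2/D^2}.$$
We have $\sum_z(1+\mu|z|)^{-1-1/L}\le1+4k/N$. So the indices outside $S$ contribute a factor at most $e^{4k}$, and on $S$,
$$\log Z_i\le L+\log|\bar x_i|+O(\log L).$$
If $|\bar x_i|>LD$, splitting the sum at $|z|=|\bar x_i|/2$ gives the bound $Z_i\le O(D)+e^{O(L)-L^2/4}=O(D)$.

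Let $j$ be the number of entries with $|\bar x_i|>LD$. By (1), each counted vector satisfies (6) with probability at most $e^{O(k\log L)}D^{-M}$. The logarithm of the expected number that do so is at most
$$-(M-j)tL+\sum_{i=j+1}^k(L+\log\bar x_{(i)})+O(k\log L).$$
Either $j=k$, or $t\ge f(j/k)-o(1)$. As $\min\Delta^*>0$ and $f$ is bounded, in both cases this expression is at most $-cktL$.

Summing over dyadic $D$ shows that w.h.p. $\|\hat x-\bar x\|=O(e^{\varepsilon L}\sqrt k)$. Only $o(k)$ entries can then have an error above $\bar x_{(k)}/3$, so $f$ is recovered. ∎

## 3 The biconvex algorithm

We study the penalized algorithm of [1] without the constraint $x\ge0$. We drop its proximal terms and perform a fixed number of alternations for each $\rho$.

> **Algorithm 1**
>
> **Input:** $\lambda>0$, $\rho^0>0$, an integer $T$.
>
> **Initialization:** $u=0$.
>
> **For** $\rho=\rho^0,2\rho^0,4\rho^0,\dots$, perform the following step $T$ times:
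>
> 1. Choose $x\in\arg\min G_\rho(\cdot,u)$.
> 2. Set $u_i=\operatorname{sign}(x_i)$ if $|x_i|>\lambda/\rho$, and $u_i=0$ otherwise.
>
> **Stop** after the first value $\rho>\|A\|\|d\|$.
>
> **Output:** $x$.

The first operation is a convex quadratic program. The second minimizes $G_\rho(x,\cdot)$.

**Theorem 3 (Penalized form).** *Let $\bar x$ have a profile $f\in C^1$ with*
$$-f'(s)>\frac1{\delta-s}\qquad\text{for all }s\in[0,1],\tag{7}$$
*which is the condition $(\Delta^*)'<0$. Let $\lambda=\sigma^2(N/k)^\nu$ with fixed $\nu\in(0,2f(1))$, and let $\rho^0\le\lambda/(2\|d\|)$. There is $T_0(f,\delta)$ such that, for each fixed $T\ge T_0$, Algorithm 1 w.h.p. returns $x^\circ$, and the support of $x^\circ$ is $S$. If $\rho^0=\lambda/(2\|d\|)$, it w.h.p. solves $O(\log N)$ convex problems.*

The algorithm finds the entries in decreasing order of size. The difficulty is that a wrongly selected index is no longer penalized, so errors could accumulate over many steps. We show that few such indices appear at each step, and that most of them are later dropped.

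Choose $\theta<1$ with $-f'(s)>1/(\theta(\delta-s))$ on $[0,1]$. Then choose $\vartheta\in(0,1)$ with $\theta(1+2\log(1/\vartheta))<1$, and $T_0$ with $\vartheta^{T_0}\le1/4$. Put
$$a_0=\frac{12}{1-\vartheta},\qquad n=\frac M{2L},\qquad\omega=L^{-1/3},\qquad\beta=L^{-1/5}.$$
Note that $\omega\le\beta^{3/2}$.

The threshold $\tau=\lambda/\rho$ defines a *cut* of the indices into a head, a window and a background:
$$H=\{i:|\bar x_i|>L\tau\},\quad W=\{i:\tau/L^2<|\bar x_i|\le L\tau\},\quad B=(H\cup W)^c.$$
Let $\Pi$ be the orthogonal projection onto $(\operatorname{range}A_H)^\perp$. Let $\kappa^2=1-|H|/M$, which is bounded away from zero.

For $s\ge|H|/k$ and large $N$ we have $-f'(s)\ge k/(\theta(M-|H|))$. Hence, uniformly in $\tau$ and $0<b\le b'$,
$$\#\{i\in W:b<|\bar x_i|\le b'\}\le2\theta\kappa^2n\log(b'/b)+o(n).\tag{8}$$
In particular $|W|=O(n\log L)$.

We work on the event of Lemma 6 in the Appendix, whose parts we cite as (a)–(d). By Gaussian tail bounds we may also assume $\|\eta\|\le2\sigma\sqrt M$, $2\|d\|\ge\|\bar x\|$, and
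$$\|x^\circ-\bar x\|_\infty+\|A^T(d-Ax^\circ)\|_\infty=O(\sigma\sqrt{\log N}).\tag{9}$$
The rest of the argument is deterministic, and its estimates are uniform over the steps. Part (a), applied first to $h_{W\cup B}$ and then to $h_H$, gives for every $h$
$$\|h\|=O\big(\|Ah\|+\|h_B\|_1/\sqrt n\big).\tag{10}$$

Call $u\in\{0,\pm1\}^N$ *$a$-good* at threshold $\tau$ if:

- (i) the set $F=\{i\in B:u_i\ne0\}$ has at most $\beta n$ elements;
- (ii) at most $\omega^2n$ indices of $H$ have $u_i\ne\bar u_i$;
- (iii) at most $\sqrt\beta\,n$ indices have $u_i\bar x_i<0$;
- (iv) at most $2\sqrt\beta\,n$ indices have $u_i=0$ and $|\bar x_i|>a\tau$.

Finally, write $\phi(x)=\|x\|_1-\langle x,u\rangle$. This function is separable, nonnegative and subadditive.

### 3.1 The step in $x$

In this subsection $\tau\ge\sqrt{L\lambda}$, the vector $u$ is $a$-good with $a\le a_0$, and $x$ minimizes $G_\rho(\cdot,u)$. We rescale so that $\tau=1$. Then $\rho=\lambda\le1/L$ and $\|\eta\|=o(\omega\sqrt n)$. Put $h=x-\bar x_{H\cup W}$.

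**Lemma 3.** *We have $\|h\|^2=O(n)$ and $\|h_B\|^2=O(\beta n)$. There is $t\in[0,\max(1,\vartheta a)]$ such that $\|h_W-g\|^2=O(\beta n)$, where $g$ is supported on $W$ and*
$$g_i=-\bar u_i\min\big(|\bar x_i|,\,(1-u_i\bar u_i)\,t\big).$$

*Proof.* *A comparison inequality.* Let $r=d-Ax$. Outside $S\cup F$ we have $u_i=0$, so optimality gives $|\langle a_i,r\rangle|\le1/L$. Writing $r=Aw$ as in (b), we get $\|r\|^2=\langle A^Tr,w\rangle\le2\sqrt n\|r\|/L$. Also $\|A\bar x_B\|=O(\sqrt n/L)$ by (a). Hence
$$\|Ah\|\le\omega\sqrt n.\tag{11}$$
For any $h'$, use (b) to write $A(h-h')=Aw$. The vector $\bar x_{H\cup W}+h'+w$ has the same residual as $x$. Therefore
$$\phi(x)\le\phi(\bar x_{H\cup W}+h')+(1+\omega)\sqrt n\,\|Ah'\|+2\omega n.\tag{12}$$

*A first bound.* Take $h'=0$, and let $E$ be the set of $o(n)$ exceptions in (iii) and (iv). Comparing the two sides coordinate by coordinate,
$$\|h_{B\setminus F}\|_1\le2\|h_E\|_1+\sum_{i\in W,\ |\bar x_i|\le a}|\bar x_i|+2\omega n.$$
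Integrating (8) shows that the sum is $O(n)$. So $\|h_B\|_1\le O(n)+o(\sqrt n)\|h\|$. By (10) and (11), $\|h\|=O(\sqrt n)$ and $\|h_B\|_1=O(n)$.

*Removing the head.* Let $y$ be supported on $H$ with $\|y\|=O(\sqrt n)$. Then $|\phi(\bar x_H+y)-\phi(\bar x_H)|=O(\omega n)$. Indeed, the exceptions in (ii) contribute at most $2\omega\sqrt n\|y\|$. Any other index contributes only if $|y_i|>L$, and then at most $2y_i^2/L$.

Suppose $h'_H=0$ and $\|Ah'\|=O(\sqrt n)$. By (a), there is such a $y$ with $A(h'+y)=\Pi Ah'$. Put $\psi(z)=\phi(\bar x_W+z)$. Applying (12) to $h'+y$ gives
$$\psi(h_W)+\phi(h_B)\le\psi(h'_W)+\phi(h'_B)+\sqrt n\,\|\Pi Ah'\|+O(\omega n).\tag{13}$$

*The background.* Taking $h'=h_W$ and using (a), we get $\phi(h_B)\le\kappa\sqrt n\|h_W\|+O(\omega n)$. On the other hand, (a) and (11) give
$$\kappa\sqrt n\,\|h_{W\cup B}\|\le\|h_B\|_1+O(\omega n)\le\phi(h_B)+\sqrt{\beta n}\,\|h_B\|+O(\omega n).$$
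Since $\|h_{W\cup B}\|-\|h_W\|\ge c\|h_B\|^2/\sqrt n$, these inequalities imply
$$\|h_B\|^2=O(\beta n),\qquad \phi(h_B)\ge\kappa\sqrt n\,\|h_W\|-O(\beta n).$$

*The window.* Let $t=\|h_W\|/(\kappa\sqrt n)=O(1)$. The case $t=0$ is trivial. For $t>0$, the vector $g$ minimizes $\Psi(z)=\psi(z)+\|z\|^2/(2t)$ over vectors supported on $W$. By (iii), (iv) and (8),
$$\begin{aligned}\|g\|^2&\le\int_0^t2b\;\#\{i\in W:b<|\bar x_i|\le a\}\,db+o(n)t^2\\&\le t^2\kappa^2n\,\big[\theta\big(1+2\log_+(a/t)\big)+o(1)\big].\end{aligned}\tag{14}$$
This is $O(n)$, so (13) applies to $h'=g$. It gives
$$\psi(h_W)+t\kappa^2n\le\psi(g)+\kappa\sqrt n\|g\|+O(\beta n)\le\Psi(g)+\tfrac12t\kappa^2n+O(\beta n).$$
As $\frac12t\kappa^2n=\|h_W\|^2/(2t)$, this says $\Psi(h_W)\le\Psi(g)+O(\beta n)$. Strong convexity yields $\|h_W-g\|^2=O(\beta n)$.

If $t\ge1$, comparing $\|h_W\|^2=t^2\kappa^2n$ with (14) gives $1\le\theta(1+2\log_+(a/t))+o(1)$. This forces $t\le\vartheta a$. ∎

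The bound $\|h_B\|^2=O(\beta n)$ is too weak to preserve (i). The next lemma improves it on small sets.

**Lemma 4.** *Let $Y\subset B$ with $|Y|\le\beta n$.*

1. *If $Y\cap F=\emptyset$, then $\|x_Y\|^2=O(\beta^{3/2}n)$.*
2. *If $Y\subset F$, then $\|x_Y\|^2=O\big(n\|A_Y^T\Pi A_W\|^2+\beta^{3/2}n\big)$.*

*Proof.* Put
$$y=h_Y=x_Y,\quad w=h_{B\setminus(F\cup Y)},\quad v=\Pi A(h_W+h_{F\setminus Y}),\quad v'=v+\Pi Ay.$$
Both $v$ and $v'$ have norm $O(\sqrt n)$. Taking $h'=h_W+h_{F\setminus Y}$ in (13) gives
$$\phi(y)+\|w\|_1\le\sqrt n\,\|v\|+O(\omega n).$$
Since $v'+\Pi Aw=\Pi Ah$, we may combine (11), Lemma 3 and (c) for the set $F\cup Y$ to obtain
$$\|v'\|^2\le|\langle v',Aw\rangle|+O(\omega n)\le\|v'\|\,\|w\|_1/\sqrt n+O(\beta^{3/2}n).$$
Consequently
$$\|v'\|^2\le\|w\|_1^2/n+O(\beta^{3/2}n)\le\big(\|v\|-\phi(y)/\sqrt n\big)^2+O(\beta^{3/2}n).$$
Expand both squares. We have $\phi(y)^2/n\le4\beta\|y\|^2=O(\beta^2n)$, and $\|\Pi Ay\|\ge\kappa\|y\|/2$ by (a). Thus
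$$c\|y\|^2\le|\langle v,Ay\rangle|-\|v\|\phi(y)/\sqrt n+O(\beta^{3/2}n).\tag{15}$$

If $Y\cap F=\emptyset$, then $\phi(y)=\|y\|_1$. By (c) for the set $F$, the right side of (15) is $O(\beta^{3/2}n)$.

If $Y\subset F$, drop the term containing $\phi(y)$. By (c) for the set $F\setminus Y$, we have $|\langle\Pi Ah_{F\setminus Y},Ay\rangle|=O(\beta^{3/2}n)$. Also $|\langle\Pi Ah_W,Ay\rangle|\le C\sqrt n\,\|A_Y^T\Pi A_W\|\,\|y\|$. Solving (15) for $\|y\|$ gives the second claim. ∎

### 3.2 The step in $u$

**Lemma 5.** *At every step with $\tau\ge\sqrt{L\lambda}$, the input $u$ is $a_0$-good.*

*Proof.* The first threshold is at least $2\|d\|\ge\|\bar x\|_\infty$, so $u=0$ is $a_0$-good. We argue by induction. Consider a step with $a$-good input $u$ and output $u^+$, in units where $\tau=1$.

*Conditions (ii)–(iv).* If $|\bar x_i|>L/2$ and $u_i^+\ne\bar u_i$, then $|h_i|\ge L/2-1$. There are $O(n/L^2)$ such indices. This gives (ii) at both thresholds $\tau$ and $\tau/2$.

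By Lemma 3, $|h_i-g_i|<1$ for all but $O(\beta n)$ indices of $W\cup B$. At these indices $u_i^+\bar x_i\ge0$. If also $u_i\bar x_i\ge0$ and $|\bar x_i|>t+2$, then $u_i^+=\bar u_i$. So $u^+$ satisfies (iii), and it satisfies (iv) with $\vartheta a+3\le a_0$ in place of $a$. After $T$ steps this level is at most $\vartheta^Ta_0+3/(1-\vartheta)\le a_0/2$, which compensates for halving $\tau$.

*Condition (i).* Call $i\in B$ *new* at a step if $u_i=0$ and $u_i^+\ne0$. A new index has $|x_i|>1$. Apply Lemma 4(1) to any set of at most $\beta n$ new indices. It follows that each step has $O(\beta^{3/2}n)$ new indices.

Let $q=\lceil\log L\rceil$ and $D=qT\lceil3\log_2L\rceil=O(\log^2L)$. The background only shrinks as $\tau$ decreases. So an index $i\in B$ with $u_i^+\ne0$ is of one of two kinds.

The first kind was new during one of the last $D$ steps, including the current one. There are $O(D\beta^{3/2}n)=o(\beta n)$ such indices. Since $u$ starts at zero, there is no other kind during the first $D$ steps.

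The second kind had $u_i\ne0$ before and after each of the last $D$ steps. These indices form a set $Y$ contained in $F$ at each of those steps, so $|Y|\le\beta n$. Select $q$ of the steps, ending with the current one, whose successive thresholds differ by a factor of at least $L^3$. Their cuts satisfy $H_j\cup W_j\subset H_{j+1}$. By (d), one of them has $\|A_Y^T\Pi A_W\|^2=O(\beta/q)$. At that step, and in its units, Lemma 4(2) gives $|Y|\le\|x_Y\|^2=o(\beta n)$.

Thus (i) holds for $u^+$ at threshold $\tau$, and hence at $\tau/2$. ∎

It remains to remove the last exceptions. This part follows the contraction argument for multi-stage convex relaxation [15].

*Proof of Theorem 3.* Fix $c_2>0$ with $c_2<\nu/2$ and $c_2+\nu/2<f(1)$. Consider the steps with $\tau\le\sqrt\lambda\,e^{c_2L}$. Their cut is $(S,\emptyset,S^c)$. By (9), they satisfy
$$\|A^T(d-Ax^\circ)\|_\infty\le\rho/2,\qquad \bar u_ix_i^\circ>2\tau\quad(i\in S).$$
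Let $E=\{i:u_i\ne\bar u_i\}$. At the first such step $|E|=o(n)$, by Lemma 5.

Now put $h=x-x^\circ$. We have $A_S^T(d-Ax^\circ)=0$ and $\phi(x)-\phi(x^\circ)\ge\|h_{S^c}\|_1-2\|h_E\|_1$. So $G_\rho(x,u)\le G_\rho(x^\circ,u)$ implies
$$\|Ah\|^2+\rho\|h_{S^c}\|_1\le4\rho\sqrt{|E|}\,\|h\|.$$
With (10) and $|E|=o(n)$, this gives $\|h\|=O(\rho\sqrt{|E|})$. Every index of the next exceptional set $E^+$ has $|h_i|>\tau$. Hence
$$|E^+|\le C(\rho/\tau)^2|E|.$$

While $\tau\ge\sqrt{L\lambda}$, the factor is at most $C/L^2$. There are at least $c_2L$ such steps, and $\log n=O(L)$, so $E$ becomes empty. From then on the same inequalities give $x=x^\circ$ and $u=\bar u$ for all larger $\rho$. The algorithm cannot stop earlier, because $\sqrt\lambda=o(\|A\|\|d\|)$.

Finally, $\|A\|\|d\|^2/\lambda$ is w.h.p. bounded by a power of $N$. This gives the number of steps. ∎

## 4 Application to signals at the recovery limit

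We now compare the algorithm with exact minimization on the same data. Let
$$f_*(s)=\log\frac{\delta-s}{\delta-1}.$$

**Theorem 4 (Separation).** *No estimator recovers a profile that is below $f_*$ at some point. On the other hand, there are $\alpha_0,C>0$, depending only on $\delta$, with the following property. Fix $\alpha\in(0,\alpha_0]$, and let $\bar x$ have profile $f=\alpha+(1+\alpha)f_*$. Then w.h.p.:*

1. *Algorithm 1, tuned as in Theorem 3, returns a vector with support exactly $S$ and error $O(\sigma\sqrt k)$.*
2. *For every $K<M$, every global minimizer $\hat x$ of (C) satisfies*
$$|S\cap\operatorname{supp}\hat x|\le C\sqrt\alpha\,k,\qquad\|\hat x-\bar x\|\ge\sigma\sqrt k\,(N/k)^{f_*(0)-C\sqrt\alpha}.$$
3. *The same bounds hold, for every $\lambda>0$, for every global minimizer of (P) with fewer than $M$ nonzero entries. For the $\lambda$ used by the algorithm, this covers all global minimizers.*

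*Proof.* Suppose a profile $f$ is recovered. Then $\Delta^*\ge0$ by Theorem 2. Let
$$g(s)=\frac1{\delta-s}\int_s^1(1+f).$$
The condition says $f\ge g$, and so $g'=(g-f-1)/(\delta-s)\le-1/(\delta-s)$. Since $g(1)=0$, we obtain $f\ge g\ge f_*$.

Now let $f=\alpha+(1+\alpha)f_*$. It satisfies (7), so Theorem 3 applies. Moreover $\|x^\circ-\bar x\|=O(\|\eta\|)$ by (a). This proves part 1.

Let $j=sk\le K$ be the overlap of a minimizer of (C). Theorem 1 with $i=0$ gives
$$jL\le(M-K)(V_0-V_j)+o(kL)\le(M-j)(V_0-V_j)+o(kL).$$
By (4), $V_0=Lf(0)+o(L)$. Since $V_j\ge0$ and $f_*(1)=0$, (4) also gives $V_j\ge Lf_*(s)-o(L)$ uniformly in $j\le k$. With $y=s/(\delta-s)$ we have $f_*(0)-f_*(s)=\log(1+y)$. Therefore
$$y-\log(1+y)\le\alpha\,(1+f_*(0))+o(1).$$
The left side is at least $c\,s^2$, so $s\le C\sqrt\alpha$. The entries missed by $\hat x$ have total energy at least $M\sigma^2(e^{2V_j}-1)$. This gives the error bound after enlarging $C$, and proves part 2.

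A global minimizer of (P) with $K$ nonzero entries solves (C) for that $K$. For the $\lambda$ of Theorem 3, comparison with $\bar x$ gives $K\le k+\|\eta\|^2/(2\lambda)=k+o(k)<M$. This proves part 3. ∎

**Remark 1.** For small $\alpha$, the algorithm does not globally minimize its own final objective. Indeed,
$$\min_uG_\rho(x,u)=\tfrac12\|Ax-d\|^2+\sum_i\min(\rho|x_i|,\lambda),$$
which is at most the objective of (P). At a global minimizer $\|Ax-d\|\le\|d\|$. If $\rho>\|A\|\|d\|$, shrinking an entry with $0<|x_i|\le\lambda/\rho$ would lower the value, so there is no such entry. The two objectives then agree at $x$, and $x$ solves (P). More generally, every reformulation with the same global minimizers as (P) inherits part 3.

**Remark 2.** The restriction $K<M$ only excludes interpolation. Almost surely any $M$ columns fit $d$ exactly, so the objective does not distinguish between them.

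**Remark 3.** W.h.p. the signal-to-noise ratio $\|A\bar x\|/\|\eta\|$ is $(N/k)^{f(0)+o(1)}$. By Corollary 1, exact minimization recovers no profile with $f(0)<1/(\delta-1)$. The algorithm recovers profiles with $f(0)$ arbitrarily close to $\log(\delta/(\delta-1))$, and no estimator can go lower. For $\delta=1.1$, these exponents are $10$ and about $2.4$. Their ratio is unbounded as $\delta\downarrow1$.

## 5 Conclusion

For Gaussian matrices with $M$ proportional to $k$, in the sparsity range considered here, we have determined which amplitude profiles exact $\ell_2-\ell_0$ minimization recovers and which can be recovered at all, apart from boundary cases. The two sets differ. The biconvex algorithm recovers some profiles in the gap, including profiles arbitrarily close to the limit of all estimators. On these signals, replacing its output by a global minimizer would lose almost all of the support.

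The results are asymptotic, and condition (7) is only shown to be sufficient. We do not claim that the algorithm is better for every signal. The constraint $x\ge0$, the proximal terms of [1], and the convolution operators of microscopy are not covered.

## Appendix

We use Gaussian concentration for Lipschitz functions and three standard results.

- **Gordon's inequality** [25]. Let $\Gamma$ be a standard Gaussian matrix with $m$ rows, and let $\mathcal T$ be a set of unit vectors of Gaussian width $\mathsf w$. With probability at least $1-2e^{-s^2/2}$, all $h\in\mathcal T$ satisfy $\big|\|\Gamma h\|-\sqrt m\big|\le\mathsf w+s+1$.
- **The Sudakov–Fernique inequality** [26]. If two Gaussian processes have the same mean function, the one with larger increment variances has the larger expected supremum.
- **The relative Vapnik–Chervonenkis inequality** [27, Theorem 5.1]. Draw $N'$ i.i.d. points in $\mathbb R^M$. With probability at least $1-4(2N'+1)^{M+1}e^{-N'p/16}$, every half-space of probability at least $p$ contains at least $N'p/2$ of them.

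**Lemma 6.** *In the setting of Section 3, the following hold w.h.p., simultaneously for all cuts.*

*(a) The least singular value of $A_S$ is at least $c$. If $h_H=0$, then*
$$\|Ah\|\le2\|h\|+\frac{\|h_B\|_1}{\sqrt n},\qquad\big|\|\Pi Ah\|-\kappa\|h\|\big|\le\frac{\|h_B\|_1}{\sqrt n}+\omega\|h\|.$$

*(b) If $|F|\le n$, every $v\in\mathbb R^M$ equals $Aw$ for some $w$ with $w_{S\cup F}=0$ and $\|w\|_1\le(1+\omega)\sqrt n\,\|v\|$.*

*(c) Let $F\subset B$ with $|F|\le2\beta n$. Let $h$ be supported on $W\cup F$, and let $v=\Pi Ah$. Every $w$ supported on $B\setminus F$ satisfies*
$$|\langle v,Aw\rangle|\le\frac{\|v\|\,\|w\|_1}{\sqrt n}+\big(\omega\|v\|+2\sqrt\beta\,\|\Pi Ah_F\|\big)\|w\|.$$

*(d) Let $q=\lceil\log L\rceil$, and take $q$ cuts with $H_j\cup W_j\subset H_{j+1}$ for $j<q$. If $Y\subset B_q$ and $|Y|\le\beta n$, then $\min_j\|A_Y^T\Pi_jA_{W_j}\|^2=O(\beta/q)$.*

Part (b) is a sharp form of the $\ell_1$ quotient property [28].

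*Proof.* There are at most $(k+1)^2$ cuts, all deterministic. Since $\omega^2M\ge\log^{7/3}N$, failure probabilities $e^{-c\omega^2M}$ may be summed over polynomially many events. For a standard Gaussian $\xi$ we have $\mathbb E(|\xi|-\sqrt{2L})_+^2=O(e^{-L}L^{-3/2})$. Thus
$$\epsilon_0:=\sqrt{\frac{|W|+2\beta n}M}+\sqrt{\frac NM\,\mathbb E\big(|\xi|-\sqrt{2L}\big)_+^2}=O\Big(\sqrt{\frac{\log L}L}\Big)=o(\omega).$$
The number of index sets of size at most $2\beta n$ is at most $(eN/(2\beta n))^{2\beta n}\le e^{1.1\beta M}$.

(a) The singular value bound follows from Gordon's inequality and $\delta>1$. Consider the unit vectors with $h_H=0$ and $\|h_B\|_1\le r\sqrt n$. Truncating the Gaussian coordinates in $B$ at $\sqrt{2L}$ shows that this set has width at most $\sqrt M(r+\epsilon_0)$.

Given $A_H$, the other columns of $\Pi A$ are independent Gaussian vectors in a space of dimension $\kappa^2M$. Apply Gordon's inequality to $A$ and to $\Pi A$, with $s=\omega\sqrt M/4$ and with $r$ running over the multiples of $\omega/4$ up to $\sqrt N$. This proves (a).

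For $H=W=\emptyset$ the argument uses no assumption on $\bar x$. It shows that w.h.p.
$$\|Ah\|\le2\|h\|+\sqrt{2L/M}\,\|h\|_1\qquad\text{for all }h.\tag{16}$$

(b) For a unit vector $e$, a column satisfies $\langle a_i,e\rangle\ge1/((1+\omega)\sqrt n)$ with probability
$$p=\mathbb P\big(\xi\ge\sqrt{2L}/(1+\omega)\big).$$
For large $N$ we have $(N-k)p\ge ke^{\omega L}$. By the Vapnik–Chervonenkis inequality, w.h.p. each of these half-spaces contains more than $n$ columns outside $S$. It therefore contains one outside $S\cup F$. By separation, the convex hull of the columns outside $S\cup F$ contains the ball of radius $1/((1+\omega)\sqrt n)$.

(c) Let $\mathcal V=\operatorname{range}(\Pi A_W)$, with orthonormal basis $U$, and put $\Gamma=A_B^TU$. Let $\mathcal Q$ denote the cube of half-side $n^{-1/2}$ centered at $0$, in the appropriate dimension. Let $\Gamma'$ be an independent $|B|\times\lfloor2\beta n\rfloor$ matrix with i.i.d. $\mathcal N(0,1/M)$ entries. Define
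$$\Xi(\Gamma)=\mathbb E_{\Gamma'}\sup_{\|z\|=1}\operatorname{dist}\big([\Gamma,\Gamma']z,\mathcal Q\big).$$
We have $\operatorname{dist}(y,\mathcal Q)=\sup_{\|w\|\le1}(\langle w,y\rangle-\|w\|_1/\sqrt n)$. Compare the process $\langle w,[\Gamma,\Gamma']z\rangle$ with $(\langle g,w\rangle+\langle g',z\rangle)/\sqrt M$, where $g,g'$ are independent standard Gaussian vectors. The Sudakov–Fernique inequality gives $\mathbb E\,\Xi\le\epsilon_0$. As $\Xi$ is $1$-Lipschitz, $\Xi\le\omega/2$ except with probability $e^{-c\omega^2M}$.

Fix $F$ and $r>0$. Let $X_{F,r}$ be the supremum of $\operatorname{dist}(A_{B\setminus F}^Tv,\mathcal Q)$ over all $v\in\operatorname{range}(\Pi A_{W\cup F})$ with $\|v\|\le1$ and $\operatorname{dist}(v,\mathcal V)\le r$. Complete $U$ by $U_F$ to an orthonormal basis of this range.

Given $A_{H\cup W\cup F}$ and $\Gamma$, the matrix $A_{B\setminus F}^TU_F$ has i.i.d. $\mathcal N(0,1/M)$ entries. The variable $X_{F,r}$ is an $r$-Lipschitz function of this matrix, with conditional mean at most $\Xi(\Gamma)$. Hence
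$$\mathbb P\big(X_{F,r}>\Xi+2r\sqrt\beta\big)\le e^{-2\beta M}.$$
Take a union bound over the cuts, the sets $F$, and the multiples $r\le2$ of $\omega$. For $v=\Pi Ah$ we have $\operatorname{dist}(v,\mathcal V)\le\|\Pi Ah_F\|$. Normalizing $v$ and rounding $r$ upward gives (c).

(d) Fix $Y$ and the cuts. Given $A_Y$ and $A_{H_j}$, the columns in $W_j$ are independent Gaussians. So $\|A_Y^T\Pi_jA_{W_j}\|$ is at most $\|A_Y\|$ times the norm of a matrix of size at most $|Y|\times|W_j|$ with i.i.d. $\mathcal N(0,1/M)$ entries. The latter norm exceeds $O(\sqrt{\log L/L})+2\sqrt{\beta/q}$ with conditional probability at most $e^{-2\beta M/q}$.

The corresponding events for earlier cuts are determined by $A_Y$ and $A_{H_j}$. All $q$ events therefore occur with probability at most $e^{-2\beta M}$. There are at most $e^{1.1\beta M}(k+1)^{2q}$ choices of $Y$ and of the cuts. Finally, $\|A_Y\|\le3$ by (a), and $\log L/L=o(\beta/q)$. ∎
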